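# A Sublogarithmic Clique Factor for Weakly Associative Higher-Order Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

A higher-order Markov Random Field (MRF) is weakly associative if each clique costs zero when its variables agree, and between $f^{\min}>0$ and $f^{\max}$ otherwise. For such MRFs with nonnegative unary costs, Fix, Wang and Zabih proved an approximation ratio of $k\,f^{\max}/f^{\min}$, where $k$ is the largest clique size. We replace the factor $k$ by $O(\log n/\log\log n)$, where $n$ is the number of variables, for any clique size and any number of labels. More generally, if only $m$ cliques have more than $t$ variables, the factor is $t+O(\log m/\log\log m)$, and it never exceeds $k$. The algorithm is deterministic and runs in polynomial time, given the unary costs and the smallest positive cost of each clique. It uses a linear program to decide which cliques to give up, and applies graph cuts to the rest. We show that the worst-case integrality gap of this program is $\Theta(\log n/\log\log n)$.

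## 1. Weakly associative MRFs

Higher-order priors often ask a large group of variables, such as the pixels of a segment, to share a label. Given variables $\mathcal V$, a nonempty set of cliques $\mathcal C$ and labels $\mathcal L$, the task is to minimize

$$f(x)=\sum_{i\in\mathcal V} f_i(x_i)+\sum_{C\in\mathcal C}f_C(x_C). \tag{1}$$

All costs are nonnegative integers (rational costs can be scaled), $|\mathcal L|\ge2$, and $2\le|C|\le k$ for every clique. We write $n=|\mathcal V|$ and let $x^*$ be a minimizer.

A labeling *cuts* $C$ if it is not constant on $C$. The MRF is **weakly associative** [9] if $f_C(x_C)$ is positive exactly when $C$ is cut. Let $w_C$ be the smallest positive value of $f_C$. Let $f^{\min}$ and $f^{\max}$ be the smallest and largest positive clique costs in the whole MRF, and put

$$\kappa=\max_C\frac{\max_{x_C}f_C(x_C)}{w_C}\le\frac{f^{\max}}{f^{\min}}.$$

The main theorem of Fix, Wang and Zabih [9, Theorem 9] gives their primal-dual algorithm SoSPD the ratio $k\,f^{\max}/f^{\min}$. Even for $\kappa=1$, the published guarantees we know for general instances grow at least linearly in $\min\{k,|\mathcal L|\}$, which can be as large as $n$.

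### 1.1. Summary of our method

We obtain the ratio $\kappa\rho$, where

$$\rho\le\min\Big\{k,\ |\mathcal L|,\ \min_{t\ge1}\Big(t+O\Big(\frac{\log\nu_t}{\log\log\nu_t}\Big)\Big)\Big\},\qquad \nu_t=\min\Big\{n,\ m_t,\ \frac{f(x^*)}{f^{\min}}\Big\}. \tag{2}$$

Here $m_t$ counts the cliques with more than $t$ variables, and the $O(\cdot)$ term is read as a constant for small $\nu_t$. Theorem 9 gives explicit constants.

Taking $t=1$ gives $\rho=O(\log n/\log\log n)$ on every instance. For larger $t$, the bound of [9] gives the factor $t$ only when no clique has more than $t$ variables. Ours gives $(1+o(1))t$ in the presence of $t^{o(t)}$ cliques of arbitrary size, and $O(t)$ in the presence of $t^t$ of them.

The factor $k$ arises because the analysis of expansion moves charges a cut clique once for each label it contains. However, if we follow only the label taken by one variable $r$, the *root*, each cut clique is charged once. Our linear program records this partial labeling for every root, and assigns each clique a length. We give up the cliques longer than a threshold $\theta$ and run expansion moves on the others.

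In the analysis we fade each partial labeling out over a distance of order $\theta$, and combine the results by taking a maximum. Fading costs a factor $O(1/\theta)$, and about $\nu_t^{O(\theta)}$ partial labelings overlap on a clique. All of them lie below the same marginals, so these two costs add rather than multiply. Balancing them gives a bound below $\log\nu_t$.

Section 2 reviews earlier work. Section 3 presents the algorithm and its guarantee, and Section 4 proves the matching integrality gap.

## 2. Related Work

### 2.1. Graph cut methods and higher-order MRFs

Expansion moves were introduced in [2] and given a primal-dual interpretation in [15], which [9] extended to higher orders. An expansion move picks a label $a$ and a set $S\subseteq\mathcal V$, and relabels $S$ with $a$.

The case $\kappa=1$ is the $P^n$ Potts model with zero cost on constant labelings:

$$g(x)=\sum_i f_i(x_i)+\sum_{C\text{ cut by }x}w_C. \tag{3}$$

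We use one result of [13]: *for an energy of the form (3), any current labeling and any label $a$, an optimal expansion move can be computed by one minimum cut in a graph of polynomial size.* For such energies, expansion moves give the ratio $\min\{k,|\mathcal L|\}$ [10]. The same factor appears in the bounds of [5] for parsimonious labeling.

### 2.2. Linear programming for hypergraph labeling

Minimizing (3) is also known as hypergraph labeling. For $k=2$, [12] gives a 2-approximation by LP rounding. [4] extends this rounding to hypergraphs, and obtains $O(\log n)$ for labeling with a symmetric submodular cut function. Energy (3) falls in the asymmetric case, for which [6] gives $O(|\mathcal L|\log n)$.

For $|\mathcal L|=k$ and unary terms that are lists of allowed labels, [19] gives the ratio $k-1$. Together with [6], it shows that $k-1-\epsilon$ is NP-hard for fixed $k\ge3$, assuming the Unique Games Conjecture. Under that assumption the coefficient of $t$ in (2) cannot be lowered.

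Our relaxation has variables for pairs of assignments, in the manner of Sherali and Adams [20].

### 2.3. Covers of metric spaces

The trade-off between the radius and the overlap of a cover goes back to [1]. We build covers with the exponential shifts of [18], and count overlaps as in [17]. Gluing local solutions with Lipschitz weights follows the approach of [16] to extension problems. A ratio of order $\log/\log\log$ is also known for the pairwise 0-extension problem [8]. We prove below everything that we need about covers.

## 3. The Prune-and-Expand Algorithm

For a weakly associative $f$, the energy (3) satisfies

$$g(x)\le f(x)\le\kappa\,g(x)\qquad\text{for all }x. \tag{4}$$

It is therefore enough to approximate $g$. Algorithm 1 reads only the unary costs, the cliques and the numbers $w_C$.

**Algorithm 1** Prune-and-Expand.

```
δ ← SOLVE-ROOTED-LP
for each θ in {0} ∪ {δ_C : C a clique} do
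    discard the cliques with δ_C > θ, for this iteration
    x^θ ← EXPAND on the remaining energy
end for
return the labeling x^θ with the least value of g
```

Given the lengths $\delta_C$ and a threshold $\theta\ge0$, call $C$ *short* if $\delta_C\le\theta$, and *long* otherwise. Let $g_\theta$ be (3) with only the short cliques. The loop meets every possible set of short cliques, so in the analysis we may choose any real $\theta\ge0$.

For a function $z$ on $\mathcal V$, write $\operatorname{osc}_C z=\max_{i\in C}z_i-\min_{i\in C}z_i$. For an array $u=(u_i(a))$, write $u(a)$ for the function $i\mapsto u_i(a)$, and put

$$D_C(u)=\sum_{a\in\mathcal L}\operatorname{osc}_C u(a).$$

Note that $D_C$ is a seminorm.

**Definition 1.** *A **fractional cover** is an array $u\ge0$ with $\sum_a u_i(a)\ge1$ for all $i$. Its cost is*

$$B_\theta(u)=\sum_{i,a}f_i(a)u_i(a)+\sum_{C\text{ short}}w_C\,D_C(u).$$

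Section 3.1 defines the lengths. Section 3.2 shows that EXPAND competes with every fractional cover, and Section 3.3 constructs a cheap one. This cover is needed only in the proof.

### 3.1. Solve-Rooted-LP

The following program has nonnegative variables $p,y,e,\delta$. The indices $r,i$ range over $\mathcal V$, $a$ over $\mathcal L$, and $C$ over $\mathcal C$.

$$\min\ \sum_{i,a}f_i(a)p_i(a)+\sum_Cw_C\delta_C \tag{5a}$$

$$\sum_ap_i(a)=1 \tag{5b}$$

$$y_{r,i}(a)\le p_i(a),\qquad y_{r,r}(a)=p_r(a) \tag{5c}$$

$$y_{r,i}(a)-y_{r,j}(a)\le e_{r,C}(a)\qquad\text{for all }i,j\in C \tag{5d}$$

$$\sum_ae_{r,C}(a)\le\delta_C. \tag{5e}$$

It has polynomial size. We fix an optimal solution and denote its value by $\Lambda$.

**Proposition 2.** *For every labeling $x$ we have $\Lambda\le g(x)$.*

*Proof.* Using brackets for indicators, set $p_i(a)=[x_i=a]$, $y_{r,i}(a)=[x_r=x_i=a]$, $\delta_C=[x\text{ cuts }C]$ and $e_{r,C}(a)=[x_r=a]\,\delta_C$. This solution is feasible and has value $g(x)$. $\square$

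A *chain* from $i$ to $j$ is a sequence of short cliques in which the first contains $i$, the last contains $j$, and consecutive cliques intersect. Its length is the sum of the $\delta_C$. Let $d(i,j)$ be the least length of such a chain, with $d(i,i)=0$ and $d(i,j)=\infty$ if there is no chain.

The function $d$ is symmetric and satisfies the triangle inequality. Two variables of a short clique $C$ are at distance at most $\delta_C$. We call the classes of variables at finite distance *components*.

**Lemma 3.** *For all $r,i$ and $C$,*

$$\sum_ay_{r,i}(a)\ge1-d(r,i)\qquad\text{and}\qquad D_C(p)\le|C|\,\delta_C.$$

*Proof.* The sum $\sum_ay_{r,i}(a)$ equals 1 at $i=r$. By (5d) and (5e), it changes by at most $\delta_C$ between two variables of $C$. Following a shortest chain proves the first claim.

For $i,j\in C$, constraints (5c) and (5d) give

$$p_i(a)-p_j(a)\le y_{i,i}(a)-y_{i,j}(a)\le e_{i,C}(a).$$

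Hence $\operatorname{osc}_Cp(a)\le\sum_{r\in C}e_{r,C}(a)$. Sum over $a$ and apply (5e). $\square$

### 3.2. Expand

Let $W=\sum_i\max_af_i(a)+\sum_Cw_C$, which bounds $g_\theta$ from above. EXPAND starts from any labeling and makes $J=\lceil|\mathcal L|\ln(2W)\rceil$ moves. Each is the best expansion move for $g_\theta$ over all labels, found with $|\mathcal L|$ minimum cuts.

The next lemma is a fractional form of the usual analysis of expansion moves [2, 15]. Choosing the best move to obtain geometric convergence follows [11].

**Lemma 4.** *The output $x^\theta$ of EXPAND satisfies $g_\theta(x^\theta)\le B_\theta(u)+\frac12$ for every fractional cover $u$.*

*Proof.* Truncating the entries of $u$ at 1 leaves a fractional cover and does not increase its cost, so assume $u\le1$.

Let $x$ be the current labeling, and let $\eta\ge0$ be the decrease in $g_\theta$ made by the best move. Suppose we relabel a set $S$ with $a$. An uncut clique can become cut only if $S$ *splits* it, meaning that $S$ contains some but not all of its variables. A cut clique contained in $S$ becomes uncut. Thus, with sums over short cliques only,

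$$-\eta\le\sum_{i\in S}\big(f_i(a)-f_i(x_i)\big)+\sum_{C\text{ uncut}}w_C[S\text{ splits }C]-\sum_{C\text{ cut}}w_C[C\subseteq S].$$

Take $S=\{i:u_i(a)>s\}$, integrate over $s\in[0,1]$, and sum over $a$. Since $\sum_au_i(a)\ge1$ and $f_i\ge0$, we get

$$-|\mathcal L|\eta\le\sum_{i,a}f_i(a)u_i(a)-\sum_if_i(x_i)+\sum_{C\text{ uncut}}w_CD_C(u)-\sum_{C\text{ cut}}w_C\sum_a\min_{i\in C}u_i(a).$$

For any $j\in C$,

$$\sum_a\min_{i\in C}u_i(a)\ge\sum_au_j(a)-D_C(u)\ge1-D_C(u).$$

Therefore $|\mathcal L|\eta\ge g_\theta(x)-B_\theta(u)$. So after a move, the difference $g_\theta(x)-B_\theta(u)$ is at most $1-1/|\mathcal L|$ times its previous value. After $J$ moves it is at most $We^{-J/|\mathcal L|}\le\frac12$. $\square$

### 3.3. Combining the roots

Fix an integer $t\ge1$. With $\nu_t$ as in (2), set

$$N=64(\nu_t+1),\qquad\theta=\frac{\ln\ln N}{32\ln N},\qquad\rho_t=t+8+4\sqrt{\ln N}+\frac{128\ln N}{\ln\ln N}. \tag{6}$$

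Then $0<\theta\le\frac1{32}$, and the last term of $\rho_t$ is $4/\theta$.

By Lemma 3, the marginals $p$ are already cheap on cliques of at most $t$ variables. We need roots only near the other cliques. Let $U$ be the union of the short cliques with more than $t$ variables. Let $R$ be a maximal subset of $U$ whose pairwise distances exceed $\frac18$. From now on, *root* means a member of $R$. Every variable of $U$ is within $\frac18$ of a root.

**Proposition 5.** *Each component contains at most $N/2$ roots.*

*Proof.* Clearly $|R|\le n$. A short clique contains at most one root, so $|R|\le m_t$.

Now consider a component with at least two roots. For each of its roots $r$, take a chain without repeated cliques from $r$ to another root. This chain is longer than $\frac18$. Assign to $r$ the cliques in its shortest initial part of length greater than $\frac1{32}$.

Each clique assigned to $r$ contains a variable within $\frac1{32}$ of $r$. No clique is assigned to two roots, since they would then be within $\frac1{32}+\theta+\frac1{32}<\frac18$ of each other. By Proposition 2 and (4), the number of roots in the component is thus at most

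$$32\sum_C\delta_C\le\frac{32\Lambda}{f^{\min}}\le\frac{32f(x^*)}{f^{\min}}.$$

Together these bounds give at most $\max\{1,32\nu_t\}\le N/2$ roots per component. $\square$

Give each root an independent exponential random variable $\sigma_r$ of rate $\beta=4\ln N$. For a variable $i$ in the component of $r$, define

$$G_r(i)=\max_{r'}\big(\sigma_{r'}-d(r',i)\big)-\big(\sigma_r-d(r,i)\big),\qquad\omega_r(i)=\max\Big\{0,\ 1-\frac{G_r(i)}{2\theta}\Big\},$$

where $r'$ ranges over the roots of that component. Outside the component, set $\omega_r(i)=0$. All these weights lie in $[0,1]$. For a short clique $C$, let $A_C$ be the set of roots whose weight is positive somewhere on $C$.

**Lemma 6.** *The weights have the following properties.*

1. *If $d(i,U)\le\frac18$, then with probability at least $\frac12$ some root $r$ has $\omega_r(i)=1$ and $d(r,i)\le\frac12$.*
2. *For every root $r$ and short clique $C$, $\operatorname{osc}_C\omega_r\le\delta_C/\theta$.*
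3. *For every short clique $C$, $\mathbb E|A_C|\le\sqrt{\ln N}$.*

*Proof.* (1) By Proposition 5, the probability that some root in the component of $i$ has $\sigma_r>\frac14$ is at most $\frac N2e^{-\beta/4}=\frac12$. Suppose there is no such root, and let $r$ maximize $\sigma_r-d(r,i)$. Then $\omega_r(i)=1$. Some root is within $\frac14$ of $i$, so the maximum is at least $-\frac14$. Hence $d(r,i)\le\sigma_r+\frac14\le\frac12$.

(2) If $C$ lies outside the component of $r$, then $\omega_r$ vanishes on $C$. Otherwise, each of the two terms of $G_r$ varies by at most $\delta_C$ on $C$. So $\operatorname{osc}_CG_r\le2\delta_C$, which gives the claim.

(3) Fix $j\in C$. For each root $r$ in the component of $j$, let

$$z_r=d(r,j)+\max_{r'\ne r}\big(\sigma_{r'}-d(r',j)\big),$$

with $z_r=-\infty$ if the component has no other root. Then $z_r$ is independent of $\sigma_r$, and $G_r(j)=\max\{0,z_r-\sigma_r\}$. If $r\in A_C$, then $G_r(j)<2\theta+2\delta_C\le4\theta$, so $\sigma_r>z_r-4\theta$.

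For every $z$, the exponential distribution satisfies $\Pr[\sigma_r>z-4\theta]\le e^{4\beta\theta}\Pr[\sigma_r>z]$. The events $\sigma_r>z_r$ are disjoint, since each says that $r$ is the unique maximizer at $j$. Therefore

$$\mathbb E|A_C|\le e^{4\beta\theta}\sum_r\Pr[\sigma_r>z_r]\le e^{4\beta\theta}=\sqrt{\ln N}.\qquad\square$$

We can now build the cover.

**Lemma 7.** *There is a fractional cover $u$ with $u\le5p$ and $D_C(u)\le\rho_t\delta_C$ for every short clique $C$.*

*Proof.* Define

$$\varphi(i)=\min\{1,\ 8\,d(i,U)\},\qquad v_i(a)=\max_{r\in R}\ \omega_r(i)\,y_{r,i}(a),$$

$$u_i(a)=\varphi(i)p_i(a)+4\,\mathbb E\,v_i(a).$$

If $U$ is empty, take $\varphi=1$ and $v=0$. By (5c) we have $v\le p$, so $u\le5p$.

We first check that $u$ is a fractional cover. If $\varphi(i)=1$, then $\sum_au_i(a)\ge1$ by (5b). Otherwise $d(i,U)<\frac18$. By Lemmas 6(1) and 3, we then have $\sum_av_i(a)\ge\frac12$ with probability at least $\frac12$. So again $\sum_au_i(a)\ge1$.

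Now fix a short clique $C$. Put $\mu(a)=\min_{i\in C}p_i(a)$, so that $\sum_a\mu(a)\le1$. For any functions $\omega:\mathcal V\to[0,1]$ and $z:\mathcal V\to[0,\infty)$,

$$\operatorname{osc}_C(\omega z)\le\operatorname{osc}_Cz+(\operatorname{osc}_C\omega)\min_Cz. \tag{7}$$

To see this, take $i,j\in C$, and in $\omega(i)z_i-\omega(j)z_j$ use $z_i\le\min_Cz+\operatorname{osc}_Cz$ and $z_j\ge\min_Cz$.

If $|C|>t$, then $\varphi$ vanishes on $C$. If $|C|\le t$, we apply (7) with $\operatorname{osc}_C\varphi\le8\delta_C$, and use Lemma 3. In both cases

$$D_C(\varphi p)\le(t+8)\,\delta_C. \tag{8}$$

Next, take $i,j\in C$ and a label $a$ with $v_i(a)>v_j(a)$. A root $r$ attaining the maximum in $v_i(a)$ belongs to $A_C$. By (7), (5d), Lemma 6(2) and (5c),

$$v_i(a)-v_j(a)\le\omega_r(i)y_{r,i}(a)-\omega_r(j)y_{r,j}(a)\le e_{r,C}(a)+\frac{\delta_C}{\theta}\,\mu(a).$$

The last term does not depend on $r$, so it is paid only once, however many roots overlap on $C$. That is,

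$$\operatorname{osc}_Cv(a)\le\sum_{r\in A_C}e_{r,C}(a)+\frac{\delta_C}{\theta}\,\mu(a).$$

Summing over $a$ and using (5e) gives

$$D_C(v)\le\Big(|A_C|+\frac1\theta\Big)\delta_C. \tag{9}$$

Since $D_C$ is a seminorm, $D_C(u)\le D_C(\varphi p)+4\,\mathbb E\,D_C(v)$. The claim now follows from (8), (9) and Lemma 6(3). $\square$

### 3.4. Running time and approximation bound

It remains to pay for the discarded cliques. Let $\overline x$ be the output of Algorithm 1.

**Lemma 8.** *For every integer $t\ge1$, we have $g(\overline x)\le\rho_t\Lambda+\frac12$.*

*Proof.* Take $\theta$ from (6). A long clique contributes at most $w_C\le w_C\delta_C/\theta$ to $g$. Lemmas 4 and 7 therefore give

$$g(\overline x)\le g(x^\theta)\le\frac12+5\sum_{i,a}f_i(a)p_i(a)+\rho_t\sum_{C\text{ short}}w_C\delta_C+\frac1\theta\sum_{C\text{ long}}w_C\delta_C.$$

Both $5$ and $1/\theta$ are at most $\rho_t$. $\square$

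**Theorem 9.** *Let $f$ be a weakly associative MRF with nonnegative integer costs. Given the unary costs, the cliques and the numbers $w_C$, Algorithm 1 runs in deterministic time polynomial in $n$, $|\mathcal C|$, $|\mathcal L|$ and $\log W$. Its output satisfies*

$$f(\overline x)\le\rho\,\kappa\,f(x^*)\le\rho\,\frac{f^{\max}}{f^{\min}}\,f(x^*),\qquad\rho=\min\Big\{k,\ |\mathcal L|,\ \min_{t\ge1}\lceil\rho_t\rceil\Big\},$$

*with $\rho_t$ defined in (6). In particular, $\rho$ satisfies (2), and $\rho=O(\log n/\log\log n)$.*

*Proof.* The algorithm solves one linear program of polynomial size and at most $(|\mathcal C|+1)\,|\mathcal L|\,J$ minimum cut problems.

Lemma 8 and Proposition 2 give $g(\overline x)\le\lceil\rho_t\rceil\,g(x^*)+\frac12$ for every $t$.

At the largest threshold every clique is short. Apply Lemma 4 there with $u_i(a)=[x_i^*=a]$. If $x^*$ does not cut $C$, then $D_C(u)=0$. Otherwise $D_C(u)$ is the number of labels in $x^*_C$. Hence $g(\overline x)\le\min\{k,|\mathcal L|\}\,g(x^*)+\frac12$.

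Thus $g(\overline x)\le\rho\,g(x^*)+\frac12$. Both $g(\overline x)$ and $\rho\,g(x^*)$ are integers, so the $\frac12$ can be dropped. Finally, (4) gives $f(\overline x)\le\kappa\,g(\overline x)\le\kappa\rho\,f(x^*)$. $\square$

Pairwise terms do not count towards $m_2$. This lets us treat the robust potentials of [14], in the case where constant labelings cost zero, without paying the factor $\kappa$.

**Corollary 10.** *Suppose the unary costs are nonnegative integers, and each clique cost has the form*

$$f_C(x_C)=\min\Big\{b_C,\ \min_a\sum_{i\in C}c_{C,i}[x_i\ne a]\Big\}$$

*for given positive integers $b_C$ and $c_{C,i}$. Then $f$ can be approximated in polynomial time within $O(\log m_2/\log\log m_2)$.*

*Proof.* For each clique $C$, make a new copy of each of its variables, with zero unary costs. Replace $f_C$ by a $P^n$ Potts term of weight $b_C$ on the copies, together with a Potts edge of weight $c_{C,i}$ between each $i\in C$ and its copy. Minimizing over the copies recovers $f_C$.

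The new MRF has $\kappa=1$, the same optimal value and the same $m_2$. Apply Theorem 9 with $t=2$, and then drop the copies, which cannot increase the energy. $\square$

## 4. Tightness of the Bound

Multiplying all costs by a large integer leaves $\rho_t$ unchanged and makes the $\frac12$ in Lemma 8 negligible. So $\min_xg(x)\le\rho_1\Lambda$, and the integrality gap of (5) is $O(\log n/\log\log n)$. We now show that this order is attained.

### 4.1. A hypergraph of label sets

Fix $q\ge2$ and let $|\mathcal L|=L=3q-1$. A *type* is a set of $q+1$ labels. For each set $S$ of $q$ labels, the *cell* of $S$ consists of the $2q-1$ types that contain $S$. The next proof adapts an injection that [19] uses on the simplex lattice.

**Proposition 11.** *If every type is labeled with one of its own elements, then at least half of the cells are cut.*

*Proof.* Suppose the cell of $S$ has constant label $a$. The types of this cell intersect in $S$, so $a\in S$. Map the cell to $S\setminus\{a\}$.

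Suppose that two distinct sets $S,S'$, with constant labels $a,a'$, have the same image. Then $a\ne a'$, and $S\cup S'$ is a type lying in both cells. It would carry both labels, which is impossible.

The map is therefore injective, and the number of uncut cells is at most $\binom L{q-1}=\frac12\binom Lq$. $\square$

### 4.2. Integrality gap

We take many variables of each type and sample cliques so that the instance is locally a tree. Short cycles are removed by the deletion method of [7]. Locally tree-like instances are a standard source of gaps for lifted relaxations [3].

**Theorem 12.** *For every $q\ge2$ there is an energy (3), with all $w_C=1$ and with $q^{O(q)}$ variables and cliques, whose minimum is positive and at least $\frac{q+1}{16}\Lambda$. On these instances the integrality gap of (5) is $\Omega(\log n/\log\log n)$.*

*Proof.* Put $K=\binom Lq$ and $K'=\binom L{q+1}\le2K$, and let

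$$M=(16L^3)^{2q+2},\qquad n=K'M,\qquad m=8Ln.$$

Create $M$ variables of each type, and write $T(i)$ for the type of $i$. Set $f_i(a)=0$ for $a\in T(i)$, and $f_i(a)=m$ otherwise. Sample $m$ cliques independently. For each one, choose a uniform set $S(C)$ of $q$ labels, and then one uniform variable of each type in its cell.

*Every labeling is expensive.* Fix a labeling with zero unary cost. Choosing one uniform variable of every type labels the types as in Proposition 11. A random clique is therefore cut with probability at least $\frac12$.

By Hoeffding's inequality, fewer than $m/4$ cliques are cut with probability at most $e^{-m/8}=e^{-Ln}$. There are at most $L^n$ labelings, and $(Le^{-L})^n<\frac12$. So with probability greater than $\frac12$, every labeling with zero unary cost cuts at least $m/4$ cliques.

*There are few short cycles.* Consider the bipartite incidence graph of variables and cliques. Two distinct variables can share a clique only if their types have exactly $q$ common labels. Each variable has at most $L^2M$ such partners, and a random clique contains a given pair of partners with probability $1/(KM^2)$. The expected number of cycles through $j$ variables and $j$ cliques is thus at most

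$$n\,(L^2M)^{j-1}\Big(\frac m{KM^2}\Big)^j\le K'(16L^3)^j,$$

where we used $m/(KM)\le16L$. The sum over $2\le j\le2q+2$ is at most $2K'M=2n$. By Markov's inequality, with probability at least $\frac12$ there are at most $4n\le m/8$ such cycles.

Fix an outcome with both properties, and delete one clique from each of these cycles. Every labeling now has energy at least $m/8$. The incidence graph has no cycle of length at most $4q+4$.

*The relaxation is cheap.* Let $p_i$ be uniform on $T(i)$, and let $\delta_C=2/(q+1)$ for all $C$. Fix any variable $r$. The nodes of the incidence graph within $2q+2$ steps of $r$ induce a tree, which we root at $r$.

Define label sets down this tree, starting from $Z_r=T(r)$. Suppose the clique $C$ is a child of the variable $i$. Give every child $j$ of $C$ the same set $Z_j$, obtained from $Z_i\cap S(C)$ by deleting one label if that set is nonempty. Then $Z_j\subseteq T(j)$. Also $|Z_i\setminus Z_j|\le2$, because $Z_i\subseteq T(i)$ and $|T(i)\setminus S(C)|=1$.

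Nonempty sets shrink at each generation, so the sets are empty at $2q+2$ steps from $r$. Let $Z_i=\emptyset$ for variables outside the tree, and set

$$y_{r,i}(a)=\frac{[a\in Z_i]}{q+1}.$$

This satisfies (5c). All variables of a clique in the tree are themselves in the tree. For such a clique, with parent $i$ and any child $j$, set $e_{r,C}(a)=[a\in Z_i\setminus Z_j]/(q+1)$. All variables of a clique outside the tree have empty sets, and there we take $e_{r,C}=0$. Constraints (5d) and (5e) hold in both cases.

Hence $\Lambda\le2m/(q+1)$, and the gap is at least $(q+1)/16$. Finally, $q\le\ln n=O(q\log q)$, so $q=\Omega(\log n/\log\log n)$. $\square$

Theorem 12 limits every guarantee proved relative to (5). It is not a hardness result, and a stronger relaxation might do better. The constants in (6) are not optimized, so the improvement over [9] is asymptotic. For the small cliques in the experiments of [9], Theorem 9 gives the same clique factor $k$.
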